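# Over-learning extreme Expected Shortfall with neural networks. A critical width for analytic heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allouche, Girard and Gobet estimate an extreme conditional tail moment of order $p$ by fitting an eLU–ReLU network to empirical log-spacings, and leave its statistical error open. We identify this error at tail probabilities proportional to $1/n$, for networks with $\kappa\log n$ eLU units and i.i.d. data from tails that such networks represent almost exactly, Pareto included. The size and slope of the ReLU part, and the number of indices discarded in training, are taken subpolynomial in $n$. Let the tail-index $\gamma$ satisfy $1/2<p\gamma<1$. With the squared loss and $0<\kappa<1/4$, every nearly optimal fit is consistent if $\kappa<p\gamma(1-p\gamma)$. Above this value, finitely many $\kappa$ excepted, none is: at all central anchor points, the log-error converges in law to a Taylor polynomial of $\log(1+Z)$, with $Z$ a stable random variable. With the absolute loss, the same holds for $\kappa<0.139$, with critical value $(1-p^2\gamma^2)/2$. Trained on quantiles under analogous assumptions, the networks are consistent on both ranges. The results extend to tails with a convergent power expansion once the width is replaced by an effective width.

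*Keywords:* Extreme-value theory, Expected Shortfall, neural networks, stable laws, exponential sums.

## 1. Introduction

Capital requirements often concern losses rarer than those on record, so that risk measures have to be extrapolated. Let $X\ge0$ be a heavy-tailed loss with quantile function $q$ and tail-index $\gamma$. For $0<p\gamma<1$, its Conditional Tail Moment (CTM) at tail probability $u$ is
$$m(u)=\mathtt{CTM}_p(1-u)=\frac1u\int_0^u q^p(1-v)\,dv .$$
The case $p=1$ is the Expected Shortfall (ES). Given order statistics $X_{1,n}\le\dots\le X_{n,n}$, the empirical version of $m(k/n)$ is $\hat m_k=k^{-1}\sum_{j\le k}X^p_{n-j+1,n}$.

Allouche, Girard and Gobet [2] fit a neural network (NN) to the log-spacings $\log(\hat m_i/\hat m_k)$. They then use it to carry $\hat m_k$ from an anchor point $k$ to a level such as $\alpha_n=1/(2n)$, as they had done for quantiles in [1]. Their Theorem 5 gives an approximation rate that improves with the number of eLU units and does not involve $\gamma$. They do not analyze the statistical error. They observe that the estimate hardly depends on the anchor point, and attribute this to the smoothness of empirical ES log-spacings.

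We show that this smoothness limits how far the method can be improved by adding units. All the $\hat m_k$ contain the largest observations. When $p\gamma>1/2$, their common fluctuation produces a smooth error proportional to $k^{p\gamma-1}$. It is negligible at the anchor points but of order one at level $1/n$. A network wider than an explicit multiple of $\log n$ learns this error and extrapolates it. Within the range of widths specified below, we find that multiple and the limit law beyond it. The results concern the architecture of [2], with trainable inner weights, and any algorithm that nearly minimizes the loss.

Stable limits for sums of extremes and for the empirical ES are classical [6, 11], and tail modelling is a known way to avoid them [13]. Minimax bounds for heavy tails [8, 10, 14] rest on unfavourable distributions, whereas the inconsistency found here occurs at a fixed Pareto law. The closest analytic work is on extrapolation from perturbed data. There, polynomial degrees of logarithmic order balance bias against worst-case noise [3, 7], and the stability of Laplace transforms is quantified in [5]. See [9] for extrapolation in statistical learning more generally. We know of no earlier limit theorem for the estimator of [2].

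The main results are stated in Section 2. Section 3 discusses training on quantiles and stability in the anchor point, and Section 4 concludes. Auxiliary lemmas are in Appendix A and proofs in Appendix B.

## 2. Extrapolation by trained networks

### 2.1. Theoretical framework

Let $X_1,\dots,X_n$ be independent copies of $X$, whose distribution is continuous. Put $\xi=p\gamma\in(0,1)$ and $\beta=1-\xi$.

**(A)** There are $\rho>0$, $\delta\in(0,1]$ and a real power series $h$, with radius of convergence larger than $\delta^\rho$, such that $m(u)=u^{-\xi}\exp h(u^\rho)$ for all $u\in(0,1]$ in a neighbourhood of $[0,\delta]$.

Pareto laws satisfy (A) with $\delta=1$ and $h$ constant. When $h$ is a polynomial, finitely many eLU units represent the log-spacings exactly. The other families of [2, Table 1] (Student in absolute value) satisfy (A) for small $\delta$. Indeed, for each of them $u^\gamma q(1-u)$ is analytic and positive in $u^\rho$ near $0$, for a suitable $\rho$, and its $p$-th power can be integrated termwise.

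For $0<u\le v\le1$, the network of [2] is
$$\tilde g_\theta(u,v)=p\theta_0\log\frac vu+p\sum_{j=1}^{K_2}b_j^{(1)}\Big[\sigma^{\mathtt e}\Big(b_j^{(2)}\log\frac vu+b_j^{(3)}\log\frac1v\Big)-\sigma^{\mathtt e}\Big(b_j^{(4)}\log\frac1v\Big)\Big]+\tilde\Psi(u)-\tilde\Psi(v).$$
Here $\theta_0\ge0$, $b_j^{(1)}\in\mathbb R$, $b_j^{(2)},b_j^{(3)},b_j^{(4)}\le0$, and $\sigma^{\mathtt e}(x)=e^x-1$ for $x\le0$. The function $\tilde\Psi$ is a sum of $K_1$ ReLU units. The estimate of $m(\alpha_n)$ anchored at $k$ has log-error
$$\mathcal E_k(\theta)=\log\hat m_k+\tilde g_\theta(\alpha_n,k/n)-\log m(\alpha_n).$$
Anchors are taken in $\mathcal A_n=\{k:\delta_1n\le k\le\delta_2n\}$, with $0<\delta_1<\delta_2<\delta$ fixed. For $\nu\in[1,2]$, the training loss is
$$\mathcal L_n(\theta)=\Big(\frac1{N_n}\sum_{\zeta_nn<i<k<\delta n}\big|\log(\hat m_i/\hat m_k)-\tilde g_\theta(i/n,k/n)\big|^\nu\Big)^{1/\nu},$$
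where $N_n$ is the number of terms. Criterion (18) of [2] is the case $\nu=\delta=1$, and $\nu=2$ is mentioned there as an alternative.

The relevant constants come from one convex function. Put $c=1/\nu$ and, for $0<\mu\le c$,
$$\omega(\mu)=\log\frac{2c-\mu}{\mu},\qquad s_\kappa(\mu)=\mu+\kappa\,\omega(\mu).$$
For $0<\kappa\le c/2$, the function $s_\kappa$ has a unique minimizer $\mu_\kappa$, which solves
$$\mu_\kappa(1-\nu\mu_\kappa/2)=\kappa. \tag{1}$$
The minimum $s^*(\kappa)=s_\kappa(\mu_\kappa)$ increases continuously from $0$ to $c$. Define $\bar\kappa_\nu$ by $s^*(\bar\kappa_\nu)=1/2$, so that $\bar\kappa_2=1/4$ and $\bar\kappa_1=0.139\ldots$

We call $\kappa$ *regular* if $\mu_\kappa/\beta$ is not an integer, and put $M=\lfloor\mu_\kappa/\beta\rfloor$. The *effective width* of a network is
$$\mathcal K(\theta)=\sum_{j=1}^{K_2}\frac1{1+|b_j^{(2)}|}\le K_2 .$$

**(B)** $K_1+K_2\le\Lambda_n$ for a deterministic sequence $\Lambda_n=n^{o(1)}$. The parameter set $\Theta_n$ consists of all $\theta$ such that $\tilde\Psi$ is $\Lambda_n$-Lipschitz on $[0,1]$ and $\mathcal K(\theta)\le\kappa_n\log n$, where $\kappa_n\to\kappa\in(0,\bar\kappa_\nu)$.

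**(C)** $\alpha_n=n^{-1+o(1)}$, and $\zeta_n=O(n^{-z_0})$ for some $z_0>2\nu\kappa$.

**(D)** Either (i) $h$ is entire and $K_2=\kappa_n\log n$, or (ii) $K_2/\log n\to\infty$.

Under (D)(i) the constraint on $\mathcal K$ is void, so the eLU weights are as free as in [2]. Some bound on the ReLU slope is unavoidable: the unit $A\max(0,1/n-u)$ leaves the loss unchanged, but moves the estimate arbitrarily when $\alpha_n<1/n$. Since $2\nu\kappa<1$, condition (C) allows $\zeta_n=0$ and any $\zeta_nn=n^{o(1)}$. It excludes a fixed $\zeta>0$.

### 2.2. Basic properties

Define
$$Z_n(u)=\frac{\sum_{i=1}^n(X_i^p-\mathbb EX^p)}{nu\,m(u)},\qquad T_M(x)=\sum_{l=1}^M\frac{(-1)^{l+1}}{l}x^l,\qquad T_0=0 .$$
Thus $Z_n(u)$ is the relative error made by charging the whole fluctuation of the sample moment to the tail of probability $u$. For $\xi>1/2$, let $S$ be the limit in law of $n^{-\xi}\sum_{i\le n}(U_i^{-\xi}-1/\beta)$, with $U_i$ independent and uniform on $(0,1)$. It is a centred stable variable of index $1/\xi$, totally skewed to the right. It has a density, and $\mathbb P(S<0)=\xi$, see [16].

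**Proposition 1.** *Assume (A), and let $L\ge0$ be the largest integer with $L\beta<1/2$. There is a constant $C$ such that, with probability tending to one,*
$$\big|\log\hat m_k-\log m(k/n)-T_L(Z_n(k/n))\big|\le k^{-1/2}(\log n)^C\quad\text{for all }1\le k<\delta n .$$
*If $\xi>1/2$ and $\alpha_n\to0$, then $(n\alpha_n)^\beta Z_n(\alpha_n)\to\beta S$ in law.*

### 2.3. Approximation of the empirical log-spacings

**Proposition 2.** *Assume (A)–(D) with $\kappa$ regular. There is $s>s^*(\kappa)$ such that $\inf_{\Theta_n}\mathcal L_n\le n^{-s}$ with probability tending to one.*

Our central result is that a loss this small determines the extrapolated value, whatever the weights.

**Theorem 3.** *Assume (A)–(C) with $\kappa$ regular, and let $s>s^*(\kappa)$. There is $\varepsilon>0$ such that, with probability tending to one, every $\theta\in\Theta_n$ with $\mathcal L_n(\theta)\le n^{-s}$ satisfies*
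$$\max_{k\in\mathcal A_n}\big|\mathcal E_k(\theta)-T_M(Z_n(\alpha_n))\big|\le n^{-\varepsilon}.$$

As $\kappa$ grows, the network therefore learns the Taylor series of $\log(1+Z_n)$ one term at a time.

### 2.4. Estimation of conditional tail moments

Call $\hat\theta_n\in\Theta_n$ *nearly optimal* if $\mathcal L_n(\hat\theta_n)\le\Lambda_n(\inf_{\Theta_n}\mathcal L_n+n^{-1/2})$. Exact minimizers, when they exist, are nearly optimal. For $p\gamma>1/2$, put $\kappa_{\rm crit}=\beta(1-\nu\beta/2)$. In particular,
$$\kappa_{\rm crit}=p\gamma(1-p\gamma)\ \text{ if }\nu=2,\qquad \kappa_{\rm crit}=\frac{1-p^2\gamma^2}{2}\ \text{ if }\nu=1 .$$

**Theorem 4.** *Assume (A)–(D) with $\kappa$ regular. Let $\hat\theta_n$ be nearly optimal, and let $\hat k\in\mathcal A_n$ be any data-driven anchor.*

*(i) If $p\gamma\le1/2$, or if $p\gamma>1/2$ and $\kappa<\kappa_{\rm crit}$, then $\mathcal E_{\hat k}(\hat\theta_n)=O_{\mathbb P}(n^{-\varepsilon})$ for some $\varepsilon>0$.*

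*(ii) Let $p\gamma>1/2$ and $\kappa>\kappa_{\rm crit}$, so that $M\ge1$. If $n\alpha_n\to a\in(0,\infty)$, then*
$$\mathcal E_{\hat k}(\hat\theta_n)\longrightarrow T_M(\beta a^{-\beta}S)\quad\text{in law.}$$
*The estimator is then inconsistent. Its limiting probability of underestimating the CTM is at least $p\gamma$, with equality for odd $M$. If instead $n\alpha_n\to0$, then $|\mathcal E_{\hat k}(\hat\theta_n)|\to\infty$ in probability.*

The range $(\kappa_{\rm crit},\bar\kappa_\nu)$ is non-empty for every $p\gamma>1/2$ with the squared loss, and for $p\gamma\ge0.85$ with the absolute loss. Take for instance the ES of a Pareto law with $\gamma=0.9$. With the squared loss, $M$ increases by one at $\kappa=0.09$, $0.16$, $0.21$ and $0.24$. With the absolute loss, consistency is lost at $\kappa=0.095$. The approximation error is zero throughout.

The exponent $s^*(\kappa)$ in Theorem 3 cannot be lowered.

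**Proposition 5.** *Assume (A)–(D), and let $0<s<s^*(\kappa)$ and $v\in\mathbb R$. With probability tending to one, some $\theta\in\Theta_n$ satisfies $\mathcal L_n(\theta)\le n^{-s}$ and $\max_{k\in\mathcal A_n}|\mathcal E_k(\theta)-v|\le n^{-s}$.*

In the situation of Theorem 4(ii), the correct answer is thus compatible with a loss $n^{-s}$ for every $s<s^*(\kappa)$ and for no $s>s^*(\kappa)$. By Proposition 2, full training goes past that point.

## 3. Consequences for the method

### 3.1. Comparison with the indirect estimator

The failure is specific to training on tail moments.

**Proposition 6.** *Replace $m(u)$ by $q^p(1-u)$ in (A), and $\hat m_k$ by $X^p_{n-k+1,n}$ in the loss. Assume (A)–(D) in this form. Let $\hat\theta_n$ be nearly optimal, $\hat k\in\mathcal A_n$, and $\hat\gamma_n\to\gamma$ in probability. Then, for every $\kappa\in(0,\bar\kappa_\nu)$,*
$$\frac{X^p_{n-\hat k+1,n}\,\exp\tilde g_{\hat\theta_n}(\alpha_n,\hat k/n)}{(1-p\hat\gamma_n)\,\mathtt{CTM}_p(1-\alpha_n)}\longrightarrow1\quad\text{in probability.}$$

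### 3.2. Stability in the anchor point

By Theorem 3, the inconsistent estimates agree across $\mathcal A_n$ up to a factor $1+O(n^{-\varepsilon})$. A flat plot against $k$ therefore does not rule out the error.

Flatness can even favour it. Consider Theorem 4(ii) with $n\alpha_n\to a$. The log-error of the network built in the proof of Proposition 2 varies over $\mathcal A_n$ by $O(n^{-s})$, with $s>s^*(\kappa)>\mu_\kappa>\beta$. If the exact function $\log(m(u)/m(v))$ is used instead, Proposition 1 gives the log-error $Z_n(k/n)+o_{\mathbb P}(n^{-\beta})$. Its median absolute deviation over $\mathcal A_n$ is of exact order $n^{-\beta}$, because $u\,m(u)$ is strictly increasing. With probability tending to one, the selection criterion of [2, Section 3.1] thus prefers the inconsistent network to the exact extrapolation function.

Finally, the limit in Theorem 4(ii) depends on the distribution only through $\gamma$. In [2, Tables 2–4], eight of the ten NN errors reported for $\gamma=0.9$ lie between $0.66$ and $0.70$, the Pareto case among them. This agreement is only qualitative, since those experiments use $n=500$ and a limited number of iterations.

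## 4. Conclusion

Under (A)–(D) and for $p\gamma>1/2$, training on CTM log-spacings is consistent at levels proportional to $1/n$ for $\kappa<\kappa_{\rm crit}$. It is inconsistent for every regular $\kappa$ between $\kappa_{\rm crit}$ and $\bar\kappa_\nu$, where training on quantiles still succeeds.

We have not treated the finitely many irregular values of $\kappa$, a fixed $\zeta>0$, or procedures that stay far from the minimal loss, such as early stopping. We also give no limit law for $\kappa\ge\bar\kappa_\nu$. For such widths, Proposition 5 applied to subnetworks shows that no bound $\mathcal L_n\le n^{-s}$ with $s<1/2$ determines the estimate.

## Appendix A. Preliminary results

An *exponential polynomial of order $N$*, with exponents $\lambda_1,\dots,\lambda_N\in\mathbb R$, is a real solution $P$ of $\prod_j(d/dy-\lambda_j)P=0$. By Rolle's theorem, $P$ is constant or has fewer than $N$ critical points. If $\mu$ is not an exponent, write $P=P^{<\mu}+P^{>\mu}$ according to the position of the exponents. Put
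$$\|P\|_\mu^2=\int_0^\infty P^2(y)e^{-2\mu y}\,dy .$$

The first lemma is a weak form of the pointwise Remez and Nikolskii inequalities of Borwein and Erdélyi [4].

**Lemma 7.** *Let $P$ be an exponential polynomial of order $N$.*

*(i) If $|P|\le A$ on $[y-d,y+d]\setminus E$, where $E$ has measure $|E|<d/N^2$, then $|P(y)|\le NA$.*

*(ii) $|P(y)|\le2N^2\|P\|_{L^2[y-1,y+1]}$.*

*Proof.* For $t>0$, the sequence $j\mapsto P(y+jt)$ satisfies the recurrence with characteristic polynomial $\prod_i(x-e^{\lambda_it})$. Centring this recurrence on a coefficient of largest modulus gives
$$|P(y)|\le N\max_{1\le|j|\le N}|P(y+jt)|.$$
The values $t\in(0,d/N)$ for which one of these points lies in $E$ have measure at most $N|E|<d/N$. Any other value proves (i). For (ii), apply (i) with $d=1$ and $A=2N\|P\|_{L^2[y-1,y+1]}$, using Chebyshev's inequality. □

The next lemma applies the classical Blaschke product argument of Müntz theory to a part of $P$.

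**Lemma 8.** *Let $P$ have exponents $\lambda_j<c$, and let $\mu\in(0,c)$ not be one of them. Then*
$$\|P^{<\mu}\|_\mu\le\|P\|_c\prod_{j=1}^N\frac{2c-\mu-\lambda_j}{|\mu-\lambda_j|}.$$
*If $\lambda_j\le0$, the $j$-th factor is at most $\exp\{\omega(\mu)/(1+|\lambda_j|)\}$.*

*Proof.* The Laplace transform $F$ of $P$ is rational and vanishes at infinity. On $\Re w=\mu$ it is the two-sided Laplace transform of $P^{<\mu}\mathbb 1_{y>0}-P^{>\mu}\mathbb 1_{y<0}$. Plancherel's identity gives
$$2\pi\|P^{<\mu}\|_\mu^2\le\int|F(\mu+it)|^2dt,\qquad 2\pi\|P\|_c^2=\int|F(c+it)|^2dt .$$
Let $B(w)=\prod_j(w-\lambda_j)/(2c-\lambda_j-w)$. Then $|B|=1$ on $\Re w=c$, and $1/|B|$ is at most the stated product on $\Re w=\mu$. All poles of $FB$ lie in $\Re w>c$. On $\Re w\le c$ it is therefore the transform of a function supported by $y<0$, and its $L^2$ norm on $\Re w=\mu$ is at most its norm on $\Re w=c$. This proves the inequality.

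For $\lambda_j\le0$, the logarithm of the factor is $2\,\mathrm{artanh}\frac{c-\mu}{c+|\lambda_j|}$. By convexity it is at most $\omega(\mu)\,c/(c+|\lambda_j|)$, and $c\le1$. □

**Lemma 9.** *For $0<\lambda<c$ there are polynomials $\Pi_{K,\lambda}$ of degree at most $K$ such that, for $\mu\in(0,c]\setminus\{\lambda\}$ and $y\ge0$,*
$$\big|\Pi_{K,\lambda}(y)-e^{\lambda y}\mathbb 1_{\lambda<\mu}\big|\le C(\lambda,\mu,c)\,\exp\{K(\omega(\mu)-\omega(\lambda))+\mu y\}.$$

*Proof.* The Laguerre polynomials $\ell_j$ satisfy $\sum_j\ell_j(x)t^j=(1-t)^{-1}e^{-xt/(1-t)}$ for $|t|<1$, and $|\ell_j(x)|\le e^{x/2}$ for $x\ge0$, see [15]. Taking $t=-e^{-\omega(\lambda)}$ gives
$$e^{\lambda y}=\frac{2c}{2c-\lambda}\sum_{j\ge0}(-1)^je^{-j\omega(\lambda)}\ell_j(2cy).$$
Let $\Pi_{K,\lambda}$ be the sum over $j\le K$. For $\mu<c$, Cauchy's estimate on $|t|=e^{-\omega(\mu)}$ yields $|\ell_j(2cy)|\le Ce^{j\omega(\mu)+\mu y}$. For $\mu=c$ this is the bound just quoted. Since $\omega$ is decreasing, it remains to sum a geometric series, over $j>K$ if $\lambda<\mu$ and over $j\le K$ otherwise. □

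## Appendix B. Proofs of main results

Write $y_k=\log(n/k)$ and $Y=\log(1/\alpha_n)$.

**Proof of Proposition 1.** Let $Q(u)=q^p(1-u)$. Where (A) applies, $Q=(u\,m(u))'$. Hence $|Q'(u)|\le Cu^{-\xi-1}$ near $(0,\delta]$, and $Q(u)\sim\beta e^{h(0)}u^{-\xi}$ as $u\to0$. Write $X_i^p=Q(U_i)$ and
$$D_k=k\hat m_k-k\,m(k/n)=\sum_{j\le k}\Big(Q(U_{j,n})-n\int_{(j-1)/n}^{j/n}Q\Big).$$
Then
$$Z_n(u)=n^{-\xi}D_n\,(nu)^{-\beta}e^{-h(u^\rho)} \tag{B.1}$$
for $u\le\delta$. If $\xi>1/2$, the stable limit theorem gives $n^{-\xi}D_n\to\beta e^{h(0)}S$ in law. This proves the last assertion.

Let $j_0=\lceil4\log^2n\rceil$ and $k_1=\lceil\delta n\rceil-1$. Let $\Omega_n$ be the event on which:

- $|nU_{j,n}-j|\le\sqrt j\log n$ for all $j\ge j_0$;
- $\hat m_1\le n^\xi\log n$ and $\hat m_n\ge m(1)/2$;
- if $\xi>1/2$, $|D_n|\le n^\xi\log n$ and $|D_n-D_{k_1}|\le\sqrt n\log n$.

We have $\mathbb P(\Omega_n)\to1$. The first item follows from Bernstein's inequality, and the second from a union bound and the law of large numbers. The bound on $D_n$ follows from its stable limit. Finally, $(D_n-D_{k_1})/n$ is the integral over $(k_1/n,1)$ of the difference between the empirical and true versions of $Q$. With probability tending to one both are bounded there by a constant. The integral is then at most that constant times the Kolmogorov distance, which is $O_{\mathbb P}(n^{-1/2})$.

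On $\Omega_n$, we have $|D_j-D_{j-1}|\le Cn^\xi j^{-\xi-1/2}\log n$ for $j_0<j\le k_1$. Sum over $j>k$ if $\xi>1/2$. Otherwise sum over $j\le k$ and use $|D_{j_0}|\le Cn^\xi\log^3n$. Since $k\,m(k/n)\asymp n^\xi k^\beta$,
$$\hat m_k/m(k/n)=1+Z_n(k/n)\mathbb 1_{\xi>1/2}+O(k^{-1/2}\log^3n),\qquad j_0\le k\le k_1 .$$
If $\xi>1/2$, then $|Z_n(k/n)|\le Ck^{-\beta}\log n$ and $(L+1)\beta\ge1/2$. If $\xi\le1/2$, then $L=0$. Taylor's formula thus proves the bound for $k$ above a fixed power of $\log n$. For smaller $k$, each of the three terms is bounded by a power of $\log n$, because $\hat m_n\le\hat m_k\le\hat m_1$. □

From now on we work on $\Omega_n$. All constants and $o(1)$ terms are deterministic and uniform over $\Theta_n$.

In $\log m(e^{-y})+T_L(Z_n(e^{-y}))$, insert (B.1) and truncate the series of $h,e^{-h},\dots,e^{-Lh}$ at order $R$. This gives an exponential polynomial
$$f(y)=\xi y+\sum_{l=0}^L\sum_{j=0}^Ra_{l,j}\,n^{-l\beta}e^{(l\beta-j\rho)y},\qquad|a_{l,j}|\le C(\log n)^L\delta^{-j\rho}. \tag{B.2}$$
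We can make each truncation error at most $1/n$ on $[0,\delta^\rho]$ with $R=O(\log n)$, and with $R=o(\log n)$ if $h$ is entire. Then
$$|\log\hat m_k-f(y_k)|\le n^{o(1)}k^{-1/2},\qquad1\le k<\delta n. \tag{B.3}$$
The positive exponents in (B.2) come from a fixed finite set of pairs $(l,j)$ and are smaller than $1/2$. The other exponents $\lambda$ satisfy
$$\sum\frac1{1+|\lambda|}=O(\log\log n). \tag{B.4}$$

**Proof of Proposition 2.** Let $K\sim\kappa\log n$. Obtain $G$ from $f$ by replacing $e^{\lambda y}$ with $\Pi_{K,\lambda}(y)$ whenever $\lambda=l\beta-j\rho>0$. Lemma 9 with $\mu=c$ gives
$$|f(y)-G(y)|\le n^{-s_1+o(1)}e^{cy},\qquad s_1=\min\{s_\kappa(l\beta-j\rho)+j\rho\}.$$
The minimum is over these pairs, and is $+\infty$ if there are none. Since $\kappa$ is regular, $s_1>s^*(\kappa)$. By (B.3),
$$|\log\hat m_k-G(y_k)|\le e_k:=n^{o(1)}\big(n^{-s_1}(n/k)^c+k^{-1/2}\big). \tag{B.5}$$

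We now realize $G(\log(1/u))-G(\log(1/v))$ as a network. Take $\theta_0=\gamma$ and $\tilde\Psi=0$. A unit with $b^{(2)}=b^{(3)}=b^{(4)}=\lambda<0$ produces any multiple of the term $e^{\lambda y}$ of $G$, and constants cancel. In the polynomials $\Pi_{K,\lambda}$, substitute $(1-e^{-\tau y})/\tau$ for $y$. For $\tau>0$ small enough, this changes $G$ by at most $1/n$ on $[0,2\log n]$. It uses $K$ units, with exponents $-\tau,\dots,-K\tau$. Unused units receive $b^{(1)}=0$ and $b^{(2)}=-K_2$.

Under (D)(i), take $K=K_2-(L+1)(R+1)$. Under (D)(ii), take $K=\lfloor\kappa_n\log n-\sqrt{\log n}\rfloor$ and use (B.4). In both cases the network belongs to $\Theta_n$. Its residual at $(i,k)$ is at most $e_i+e_k+2/n$. Since $c\nu=1$ and $\nu\le2$, its loss is at most $n^{-\min(s_1,1/2)+o(1)}$. As $s^*(\kappa)<1/2$, the result follows. □

**Proof of Theorem 3.** We may assume $s\le1/2$. Choose $\mu\in(M\beta,(M+1)\beta)$ near $\mu_\kappa$, not an exponent in (B.2), with $s_\kappa(\mu)<s$. Choose $z$ with $2\nu\kappa<z<\min(z_0,1)$, and then $\eta>0$ with
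$$s_\kappa(\mu)+5\eta\le s,\qquad\eta<\min(z,1-z,\beta/2,\rho).$$
All exponential polynomials below have order at most $N=2K_2+(L+1)(R+1)+5=n^{o(1)}$. Fix $\theta$ as in the statement. For $\delta_1n/2\le k<\delta n$ and $y\ge y_k$, put
$$r_k(y)=\tilde g_\theta(e^{-y},k/n)-f(y)+f(y_k),\qquad P_k(y)=r_k(y)-\tilde\Psi(e^{-y})+\tilde\Psi(\alpha_n).$$
Then $P_k$ is an exponential polynomial. Its exponents are the $b_j^{(2)}$, zero twice, and those in (B.2). By (B) and (B.4), the product in Lemma 8 is at most $n^{\kappa\omega(\mu)+o(1)}$. The corresponding bound holds for any other fixed admissible value of $\mu$.

*Step 1: from the loss to a bound outside a small set.* By (B.3),
$$\sum_{i,k}|r_k(y_i)|^\nu\le n^{2-\nu s+o(1)},$$
where the sum runs over training pairs with $k\ge\delta_1n/2$. Call $(i,k)$ bad if $|r_k(y_i)|^\nu>n^{-\nu s+3\eta}\,n/i$. The sum of $1/i$ over bad pairs is at most $n^{1-2\eta}$. Hence all but $n^{1-\eta}$ anchors $k$ satisfy
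$$\sum_{i:\,(i,k)\text{ bad}}1/i\le n^{-\eta}.$$
Call these anchors good, and fix one of them until Step 5.

Let $\bar y=1+\log(2/\delta_1)$ and $I=[\bar y,z\log n]$. By (C), $I$ is covered by cells $[y_{i+1},y_i]$ whose endpoints are training points for the anchor $k$. Each has length at most $1/i=O(n^{z-1})$. The cells with a bad endpoint have total length $O(n^{-\eta})$.

Between ReLU knots, $r_k$ is an exponential polynomial. So only $O((K_1+1)N)$ cells contain a knot or fail to be intervals of monotonicity of $r_k$. On the other cells, $r_k$ lies between its endpoint values. Therefore
$$|r_k(y)|\le Cn^{-s+3\eta}e^{cy}\ \text{ on }I\setminus E,\qquad|E|=O(n^{-\eta}). \tag{B.6}$$

*Step 2: removing the ReLU units.* Let $t=1/(4(K_1+1)N^2)$ and
$$\Delta P(y)=P(y+2t)-(1+e^{-t})P(y+t)+e^{-t}P(y).$$
The operator $\Delta$ annihilates $1$ and $e^{-y}$. Thus $\Delta P_k(y)=\Delta r_k(y)$ unless $[y,y+2t]$ contains a knot. It follows that $\Delta P_k$ obeys a bound of the form (B.6) on $[\bar y,z\log n-1]$, outside a set of measure at most $3|E|+2K_1t<1/N^2$. Lemma 7(i) gives
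$$|\Delta P_k(y)|\le n^{-s+3\eta+o(1)}e^{cy}\quad\text{on }[\bar y+1,\ z\log n-2]. \tag{B.7}$$

*Step 3: extrapolation.* Put $H(y)=\Delta P_k(y+\bar y+1)$ and $T=z\log n-\bar y-3$. We first show that $[0,T]$ carries almost all of $\|H\|_c$, in the manner of the restricted range inequalities of [12].

As $\mu'\uparrow c$, we have $\omega(\mu')/(c-\mu')\to2\nu$. So we can fix $\mu'<c$ above all exponents, with $\kappa\omega(\mu')<z(c-\mu')$. By Lemma 8,
$$\Big(\int_T^\infty H^2e^{-2cy}dy\Big)^{1/2}\le e^{-(c-\mu')T}\|H\|_{\mu'}\le n^{\kappa\omega(\mu')-z(c-\mu')+o(1)}\|H\|_c=o(1)\|H\|_c .$$
Together with (B.7), this gives $\|H\|_c\le n^{-s+3\eta+o(1)}$. A second use of Lemma 8 yields
$$\|H^{<\mu}\|_\mu\le n^{\kappa\omega(\mu)-s+3\eta+o(1)}.$$
Translations commute with $P\mapsto P^{<\mu}$, and $e^{\mu Y}=n^{\mu+o(1)}$. By Lemma 7(ii),
$$|\Delta P_k^{<\mu}(y)|\le n^{s_\kappa(\mu)-s+3\eta+o(1)}\le n^{-\eta}\quad\text{on }[\bar y+2,\,Y]. \tag{B.8}$$

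*Step 4: undoing the differences.* We have
$$P_k^{<\mu}(y)=r_k(y)+f^{>\mu}(y)-\tilde\Psi(e^{-y})+\tilde\Psi(\alpha_n).$$
For $|y-\eta\log n|\le3$ and $y\notin E$, this is at most $n^{-\eta+o(1)}$ in absolute value, by (B.6), (B.2) and the Lipschitz bound. By Lemma 7(i), the same holds at every point of $[\eta\log n,\eta\log n+2]$.

Take the grid $x_j=x_0+jt$ that ends at $Y$ and starts at $x_0\in[\eta\log n,\eta\log n+t)$. It has $n^{o(1)}$ points. The increments $d_j=P_k^{<\mu}(x_{j+1})-P_k^{<\mu}(x_j)$ satisfy
$$d_{j+1}=e^{-t}d_j+\Delta P_k^{<\mu}(x_j).$$
Summing twice and using (B.8) gives $|P_k^{<\mu}(Y)|\le n^{-\eta+o(1)}$.

*Step 5: from good anchors to all anchors.* Let
$$V(y)=\tilde g_\theta(\alpha_n,e^{-y})+f(y)-f^{<\mu}(Y),$$
so that $V(y_k)=P_k^{<\mu}(Y)$. Fix any $k\in\mathcal A_n$ and put $d=n^{-\eta/2}$. The function $V(y)+\tilde\Psi(e^{-y})-\tilde\Psi(k/n)$ is an exponential polynomial. By Step 4 and the Lipschitz bound, its modulus is at most $n^{-\eta/2+o(1)}$ at good anchors within distance $2d$ of $y_k$.

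In that neighbourhood, discard the cells on which this function is not monotone and those with an endpoint that is not good. Their total length is $O(n^{-\eta})<d/N^2$. Lemma 7(i) gives $|V(y_k)|\le n^{-\eta/2+o(1)}$.

It remains to write
$$\mathcal E_k(\theta)=V(y_k)+\big(\log\hat m_k-f(y_k)\big)+\big(f^{<\mu}(Y)-\log m(\alpha_n)\big).$$
The second term is $O(n^{-1/2+o(1)})$ by (B.3). The function $f^{<\mu}$ contains $\xi y$ and all terms of (B.2) with $l\le M$. Its remaining terms have $j\ge1$, and contribute $O(n^{-\rho+o(1)})$ at $Y$. The third term is therefore $T_M(Z_n(\alpha_n))+O(n^{-\eta})$. The theorem follows with $\varepsilon=\eta/3$. □

**Proof of Theorem 4.** By Proposition 2 and $s^*(\kappa)<1/2$, Theorem 3 applies to $\hat\theta_n$ with probability tending to one. Since $\mu_\kappa<1/2$, we have $M=0$ when $\beta\ge1/2$. When $\beta<1/2$, equation (1) shows that $M=0$ exactly if $\kappa<\kappa_{\rm crit}$. This proves (i).

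The limits in (ii) follow from Proposition 1, since $S$ has a density and $T_M$ is a non-constant polynomial. For $x<0$ all terms of $T_M(x)$ are negative, and $\mathbb P(S<0)=p\gamma$. For odd $M$, the polynomial $T_M'(x)=(1+x^M)/(1+x)$ is positive, so $T_M(x)$ has the sign of $x$. □

**Proof of Proposition 5.** Choose $\kappa'<\kappa''<\kappa$ such that $s^*(\kappa')>s$ and $\mu_{\kappa''}$ is not an exponent in (B.2). Let $K'=\lfloor\kappa'\log n\rfloor$ and $K''=\lfloor\kappa''\log n\rfloor$. Build $G$ as in the proof of Proposition 2, with degree $K''$. Then (B.5) holds with $s_1\ge s^*(\kappa'')$. Lemma 9 with $\mu=\mu_{\kappa''}$ gives $|G(Y)|\le n^{o(1)}$.

Fix $\lambda\in(\mu_{\kappa'},\mu_{\kappa''})$ and put $W=n^{-\lambda}(\Pi_{K'',\lambda}-\Pi_{K',\lambda})$. Lemma 9 with $\mu=c$ gives
$$|W(y)|\le Cn^{-s^*(\kappa')}e^{cy}.$$
Using $\mu=\mu_{\kappa''}$ for the first polynomial and $\mu=\mu_{\kappa'}$ for the second, it also gives $W(Y)\sim(n\alpha_n)^{-\lambda}=n^{o(1)}$.

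Choose $A$ with $G(Y)+AW(Y)=\log m(\alpha_n)+v$, so that $|A|\le n^{o(1)}$. Then $G+AW$ satisfies (B.5) with $s^*(\kappa')$ in place of $s_1$. Its polynomial part still has degree at most $K''$, so it is realized in $\Theta_n$ as before. Both the loss and $\max_{k\in\mathcal A_n}|\mathcal E_k-v|$ are at most $n^{-s^*(\kappa')+o(1)}$. □

**Proof of Proposition 6.** Under the modified (A), $\log Q$ is Lipschitz in $\log u$ near $(0,\delta]$. The first two items defining $\Omega_n$ then give
$$|\log X^p_{n-k+1,n}-\log Q(k/n)|\le Ck^{-1/2}\log^2n,\qquad1\le k<\delta n .$$
Hence (B.2)–(B.4) hold with $L=0$, and $f$ has no positive exponent. The proofs of Proposition 2 and Theorem 3 apply with $M=0$, with $\mu=\mu_\kappa$, and with no regularity condition. They show that the numerator in the statement, divided by $q^p(1-\alpha_n)$, tends to one in probability. Finally, $\mathtt{CTM}_p(1-u)\sim q^p(1-u)/(1-p\gamma)$ as $u\to0$. □

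## References

[1] M. Allouche, S. Girard, and E. Gobet. Estimation of extreme quantiles from heavy-tailed distributions with neural networks. *Statistics and Computing*, 34:12, 2024.

[2] M. Allouche, S. Girard, and E. Gobet. Learning extreme Expected Shortfall and Conditional Tail Moments with neural networks. Application to cryptocurrency data. *Neural Networks*, 182:106903, 2025.

[3] D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35:015011, 2019.

[4] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316:39–60, 2000.

[5] H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

[6] S. Csörgő, L. Horváth, and D. M. Mason. What portion of the sample makes a partial sum asymptotically stable or normal? *Probability Theory and Related Fields*, 72:1–16, 1986.

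[7] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19:297–331, 2019.

[8] H. Drees. Minimax risk bounds in extreme value theory. *The Annals of Statistics*, 29:266–294, 2001.

[9] S. Engelke, N. Gnecco, and A. Sabourin. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909, 2026.

[10] P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12:1079–1084, 1984.

[11] O. Linton and Z. Xiao. Estimation of and inference about the expected shortfall for time series with infinite variance. *Econometric Theory*, 29:771–807, 2013.

[12] H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1:71–91, 1985.

[13] A. Necir, A. Rassoul, and R. Zitikis. Estimating the conditional tail expectation in the case of heavy-tailed losses. *Journal of Probability and Statistics*, 596839, 2010.

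[14] S. Y. Novak. Lower bounds to the accuracy of inference on heavy tails. *Bernoulli*, 20:979–989, 2014.

[15] G. Szegő. *Orthogonal polynomials*. American Mathematical Society, fourth edition, 1975.

[16] V. M. Zolotarev. *One-dimensional stable distributions*. American Mathematical Society, 1986.
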